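# A short proof of weak convergence of the variable-step CQ algorithm for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang proved that, for a consistent split equality problem in Hilbert spaces, every infinite sequence generated by the CQ algorithm with normalized steps converges weakly to a solution, provided the step parameters are square summable but not summable. We give a short, self-contained proof under the same hypotheses. It applies a single inequality twice, first at a solution and then at the best iterate found so far. The second application replaces the increment estimates, the residual recursion and the lemma on real sequences in the original proof. An example shows that the convergence need not be strong.

**Keywords** Split equality problem · CQ algorithm · Variable step · Best iterate · Weak convergence

**Mathematics Subject Classifications (2010)** 47J25 · 65J15 · 90C25

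## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) asks for a pair $(x,y)$ with

$$x\in C,\qquad y\in Q,\qquad Ax=By. \tag{1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [8].

Byrne [6] solved the split feasibility problem by the CQ algorithm, which Byrne and Moudafi [7] carried over to the SEP. Both methods use a constant step whose admissible range depends on operator norms. For the split feasibility problem, Yang [18] avoided these norms by normalizing the search direction and scaling it by positive numbers $\varrho_k$ with

$$\sum_{k=1}^\infty\varrho_k=\infty,\qquad \sum_{k=1}^\infty\varrho_k^2<\infty. \tag{2}$$

Wang [17] adapted this rule to the SEP and proved weak convergence assuming only (2) and the existence of a solution.

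The main difficulty in Wang's theorem is that the residuals $r_k=\|Ax_k-By_k\|$ need not decrease. A standard estimate gives $\liminf_k r_k=0$, but to identify all weak cluster points one wants $r_k\to0$. Wang closes this gap by bounding the increments of $Ax_k$ and $By_k$, deriving a second recursion for $r_k^2$, and applying a lemma of Tan and Xu [15]. The same gap occurs for projected subgradient methods with steps of type (2), studied in Hilbert spaces by Alber, Iusem and Solodov [1] and by Kiwiel [11]. The customary argument there also bounds increments, and then counts the crossings of the objective between two levels; see [4, Theorem 2.6]. Can this second analysis be avoided altogether?

We show that it can. The standard estimate, taken at the iterate $z_m$ with the smallest residual up to time $k$, already gives

$$\|z_k-z_m\|^2\le 2\sum_{i\ge m}\varrho_i^2,\qquad\text{where } z_k=(x_k,y_k).$$

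Thus the current iterate stays close to the best one, and $r_k\to0$ follows at once.

The idea comes from work on last-iterate rates for subgradient methods. Earlier iterates serve as reference points in Shamir and Zhang [14] and in Lin, Rosasco, Villa and Zhou [12]. Our Lemma 1 is an inequality of the form [12, (2.8)]. The last-iterate bound deduced there [12, Theorem 2.3] uses an identity for tail averages and requires nonincreasing weights, which (2) does not provide. Beretta, Cesari, Colomboni and Paudice [5] compare the last iterate with the best one in their finite-dimensional analysis. Our contribution is to use these devices to reduce Wang's theorem to one inequality and Opial's classical uniqueness argument [13].

## 2 Preliminary

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_K$ be the metric projection onto $K$. The convergence proof uses only the following textbook facts (see [2]).

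- **(F1)** $\|P_Kz-w\|\le\|z-w\|$ for all $z\in H$ and $w\in K$.
- **(F2)** $K$ is weakly closed, and bounded linear operators preserve weak convergence.
- **(F3)** A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one.

## 3 The algorithm and its convergence

Wang's algorithm starts from any $(x_1,y_1)\in H_1\times H_2$. It stops if $Ax_k=By_k$, and otherwise sets

$$\begin{aligned}x_{k+1}&=P_C\big(x_k-\tau_kA^*(Ax_k-By_k)\big),\\ y_{k+1}&=P_Q\big(y_k-\tau_kB^*(By_k-Ax_k)\big),\end{aligned} \tag{3}$$

where

$$\tau_k=\frac{\varrho_k}{\max\big(\|A^*(Ax_k-By_k)\|,\ \|B^*(By_k-Ax_k)\|\big)}. \tag{4}$$

We work, as is usual (see, e.g., [16]), in the product Hilbert space $H=H_1\times H_2$. Put

$$K=C\times Q,\qquad G(x,y)=Ax-By,\qquad z_k=(x_k,y_k),\qquad r_k=\|Gz_k\|.$$

The solution set of (1) is $\mathbb S=\{z\in K:Gz=0\}$. Since $G^*u=(A^*u,-B^*u)$, the denominator in (4) is the larger of the norms of the two components of $G^*Gz_k$. Hence (3)–(4) give

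$$z_{k+1}=P_K(z_k-\tau_kG^*Gz_k),\qquad \varrho_k\le\tau_k\|G^*Gz_k\|\le\sqrt2\,\varrho_k. \tag{5}$$

*Remark 1* The step is well defined when $r_k>0$, because $\langle G^*Gz_k,z_k\rangle=r_k^2$. If the algorithm stops at a point $z_k\in K$, that point is a solution, and $z_k\in K$ is automatic for $k\ge2$. As in [17], we consider from now on a run that does not stop, so that $r_k>0$ for every $k$.

Assume (2), and write $\sigma_m=2\sum_{i\ge m}\varrho_i^2$, so that $\sigma_m\to0$.

**Lemma 1** *For every $w\in K$ and all $1\le m\le k$,*

$$\|z_k-w\|^2+2\sum_{i=m}^{k-1}\tau_ir_i\big(r_i-\|Gw\|\big)\le\|z_m-w\|^2+\sigma_m. \tag{6}$$

*Proof* By (F1) and (5),

$$\|z_{i+1}-w\|^2\le\|z_i-w-\tau_iG^*Gz_i\|^2\le\|z_i-w\|^2-2\tau_i\langle Gz_i,Gz_i-Gw\rangle+2\varrho_i^2.$$

The inner product is at least $r_i(r_i-\|Gw\|)$ by the Cauchy–Schwarz inequality. Sum over $m\le i<k$. □

**Theorem 1** (Wang [17, Theorem 1]) *Suppose that $\mathbb S\ne\emptyset$ and that the positive numbers $\varrho_k$ satisfy (2). Then every infinite sequence $(z_k)$ generated by (3)–(4) converges weakly to a point of $\mathbb S$.*

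*Proof* **Step 1. Apply (6) at a solution.** Let $w\in\mathbb S$, so that $Gw=0$. Taking $m=1$ shows that $(z_k)$ is bounded and that $\sum_i\tau_ir_i^2<\infty$. Letting $k\to\infty$ and then $m\to\infty$ gives $\limsup_k\|z_k-w\|^2\le\liminf_m\|z_m-w\|^2$, so $\lim_k\|z_k-w\|$ exists. By (5) we have $\varrho_i\le\|G\|\tau_ir_i$, so $\sum_i\tau_ir_i=\infty$. Comparing the two series, we get $\liminf_i r_i=0$.

**Step 2. Apply (6) at the best iterate.** For $k\ge2$, choose $m=m(k)\in\{2,\dots,k\}$ with $r_m$ smallest. As $k\to\infty$, Step 1 gives $r_m\to0$, and this forces $m\to\infty$ because every $r_i$ is positive. With $w=z_m\in K$, each term of the sum in (6) is nonnegative, so $\|z_k-z_m\|^2\le\sigma_m$. Therefore

$$r_k\le r_m+\|G\|\sqrt{\sigma_m}\longrightarrow0.$$

**Step 3. Identify the limit.** Since $Gz_k\to0$, every weak cluster point of $(z_k)$ lies in $\mathbb S$ by (F2). If $p$ and $q$ are two such points, then by Step 1 the sequence

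$$2\langle z_k,p-q\rangle=\|z_k-q\|^2-\|z_k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, so $p=q$. The result follows from (F3). □

*Remark 2* The saving over [17] lies in Step 2. The corresponding part of the original proof:

1. estimates $\|A(x_{k+1}-x_k)\|$ and $\|B(y_{k+1}-y_k)\|$;
2. expands a second square to obtain a recursion for $r_k^2$;
3. shows that the errors in this recursion are summable;
4. invokes the lemma of [15] to conclude that $\lim_k r_k$ exists.

All four are replaced by the substitution $w=z_m$ in an inequality that is needed anyway. The properties of quasi-Fejér sequences that [17] quotes from [9] are not assumed either: what we need of them is proved in Steps 1 and 3.

*Remark 3* Under the hypotheses of Theorem 1, the same argument bounds the residual explicitly. Fix $w\in\mathbb S$ and put $D=\|z_1-w\|^2+\sigma_1$. Step 1 gives $2\sum_i\varrho_ir_i\le\|G\|D$. For $2\le n\le k$, choose the best index $m$ from $\{n,\dots,k\}$ instead of $\{2,\dots,k\}$. Then $2r_m\sum_{i=n}^k\varrho_i\le\|G\|D$ and $\|z_k-z_m\|^2\le\sigma_m\le\sigma_n$, so

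$$\|Ax_k-By_k\|\le\|G\|\left(\frac{D}{2\sum_{i=n}^k\varrho_i}+\sqrt{\sigma_n}\right).$$

## 4 A demonstration example

Theorem 1 of [17] says only "converges", and the abstract and proof there specify weak convergence. The following example shows that norm convergence can fail under the same hypotheses.

We use Hundal's counterexample [10], in the following form (see also [3]). There are a unit vector $e\in\ell^2$, a closed convex cone $C\subseteq\ell^2$ and a starting point for which the alternating projections

$$x_{k+1}=P_C\big(x_k-\langle e,x_k\rangle e\big) \tag{7}$$

between the hyperplane $e^\perp$ and $C$ do not converge in norm. After discarding the first term, we may assume that $x_k\in C$ for all $k$.

Set $\varrho_k=|\langle e,x_k\rangle|$. Each $\varrho_k$ is positive, since otherwise $(x_k)$ would be eventually constant. Applying (F1) with $w=0$ and with $w=x_k$ gives

$$\|x_{k+1}\|^2\le\|x_k\|^2-\varrho_k^2,\qquad \|x_{k+1}-x_k\|\le\varrho_k.$$

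The first inequality yields $\sum_k\varrho_k^2<\infty$. The second yields $\sum_k\varrho_k=\infty$, because $(x_k)$ is not a Cauchy sequence. Thus (2) holds.

Now take $H_1=\ell^2$, $H_2=H_3=\mathbb R$, $Q=\{0\}$, $Ax=\langle e,x\rangle$, $B=I$ and $y_1=0$. The pair $(0,0)$ solves (1). At the point $(x_k,0)$ the denominator in (4) equals $\varrho_k$, so $\tau_k=1$, and (3) reduces to (7) together with $y_{k+1}=0$. All hypotheses of Theorem 1 are satisfied, but the iterates $z_k=(x_k,0)$ do not converge in norm.
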